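# The Ratio of Batch Size to Learning Rate Determines the Test Error: An Exact Law for Networks with a Memorizing Branch

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to zero training error by stochastic gradient descent (SGD) are observed to generalize worse when the ratio of batch size to learning rate is larger. Existing theory supports this mainly through upper bounds, which cannot rank the test errors themselves. This paper proves the law for the actual test error. We consider an arbitrary smooth network, of any depth and width, trained jointly with a linear branch that has a trainable gain and can memorize the sample. The algorithm is constant-step mini-batch SGD on a Huber loss with a small threshold, without injected noise or weight decay. We prove that SGD converges to zero training error, and that the final test error is, up to a vanishing term, an explicit function of the single number $\eta N/|S|$. Here $\eta$ is the learning rate, $|S|$ is the batch size, and $N$ is the sample size. The function is the population risk along a damped Gauss–Newton curve, so the test error increases with $|S|/\eta$. The law holds for all batch sizes from 1 to a small fraction of $N$, and no choice of training time can compensate for a large ratio.

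## 1 Introduction

Batch size and learning rate affect how well a network trained by SGD generalizes [12, 17, 19]. He, Liu and Tao [15] trained 1,600 networks to nearly zero training error. They found an almost perfect rank correlation between test accuracy and the ratio of the two hyper-parameters. They also derived a PAC-Bayes bound that grows with this ratio.

Two gaps separate that bound from the observation. First, a monotone upper bound need not bound a monotone quantity. Second, the bound assumes Gaussian gradient noise of constant covariance, whereas mini-batch noise vanishes at zero training error.

This paper closes both gaps for a class of nonlinear networks. Each network is the sum of a *trunk*, which can be any smooth architecture, and a *branch*, which can memorize any labels. We prove the following property:

> SGD fits the training sample exactly, and the test error of its limit is asymptotically an increasing function of the ratio of batch size to learning rate.

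It follows from a description of the limit itself:

> The trunk ends at time $\eta N/(2|S|)$ of a fixed curve along which the population risk decreases. The curve depends on neither the batch size nor the learning rate.

Thus the inverse ratio acts as an amount of training on the population, although SGD runs forever on a finite sample.

The mechanism is as follows. The branch first memorizes the sample. If its gain is too large for the per-example step $\eta/|S|$, every visit to an example overshoots, and the resulting oscillation shrinks the gain. The branch therefore keeps losing part of what it memorized, and the trunk learns a share of what is lost. This stops when the gain reaches a stability threshold set by $|S|/\eta$.

The proof treats the discrete algorithm directly. Convergence and stability are conclusions, and we assume no convexity. To our knowledge, this is the first proof for nonlinear networks of arbitrary depth that the test error at zero training error is monotone in the ratio.

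Section 2 defines the model, and Section 3 states the results. Section 4 compares them with published experiments. Section 5 discusses earlier work, and Section 6 concludes. Appendix A justifies the assumptions, and Appendix B contains the proofs.

## 2 Preliminaries

**Network.** The training sample consists of $N$ i.i.d. pairs $(X_i,Y_i)$ with real labels. The network is
$$F(x)=g(x;\theta)+\gamma\,w^\top\Phi(x). \tag{1}$$
The trunk $g$ has parameter $\theta\in\mathbb R^n$. The branch has a fixed feature map $\Phi$, a weight vector $w$, and a scalar gain $\gamma$. All of $\theta,\gamma,w$ are trained.

This is a wide-and-deep architecture [6]. It makes explicit the split into a predictive part and a spiky part that underlies the theory of benign overfitting [3].

**Risk.** The test error is $\mathcal R(F)=\frac12\mathbb E(F(X)-Y)^2$. The population risk and the Gauss–Newton matrix of the trunk are
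$$R(\theta)=\tfrac12\mathbb E\big(g(X;\theta)-Y\big)^2,\qquad G(\theta)=\mathbb E\big[\nabla_\theta g\,\nabla_\theta g^\top\big].$$
Their empirical versions are $R_N$ and $G_N$.

**Stochastic gradient descent.** We train with the Huber loss $\ell$ of threshold $\delta>0$. It is defined by $\ell(0)=0$ and
$$\ell'(r)=\psi(r)=\max\{-\delta,\min\{r,\delta\}\}.$$
Equivalently, we use the square loss and clip each residual. Each step draws an independent, uniformly random set $S$ of $|S|$ distinct indices and updates
$$(\theta,\gamma,w)\leftarrow(\theta,\gamma,w)-\frac{\eta}{|S|}\sum_{i\in S}\psi\big(F(X_i)-Y_i\big)\,\nabla F(X_i). \tag{2}$$
The initial point is $(\theta_0,\gamma_0,0)$, and $F_t$ is the network after $t$ steps. We write
$$k=\frac{\eta N}{|S|}.$$

## 3 Theoretical Evidence

### 3.1 An Exact Law for the Test Error

We use three assumptions.

**Assumption 1.** *There is $M\ge1$ such that $1/M\le k\le M$ and the following holds almost surely. On the ball $|\theta-\theta_0|\le\sqrt{kR(\theta_0)}+2$, the function $\theta\mapsto g(X;\theta)-Y$ is $C^3$. There, the function and its first three derivatives are bounded by $M$ in operator norm.*

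For bounded inputs and labels, such an $M$ exists for every finite network built from smooth operations. Examples include convolutional and attention networks with tanh or GELU activations.

**Assumption 2.** *Let $\Gamma_{il}=\Phi(X_i)^\top\Phi(X_l)/N$. With probability at least $1-\nu$,*
$$\max_i\sum_l|(\Gamma-I)_{il}|\le\nu. \tag{3}$$
*Moreover, $\|\mathbb E\,\Phi(X)\Phi(X)^\top\|_{\rm op}\le\nu$.*

This says that the branch can fit each example separately and has little effect on new inputs. High-dimensional nuisance coordinates satisfy it. So do high-frequency random features, for any input distribution without atoms (Appendix A.1).

**Assumption 3.** *Almost surely, the training loss is not exactly zero after finitely many steps.*

This only excludes a coincidence. If the trunk is analytic and $\mathbb P(Y=g(X;\theta_0))=0$, it holds for almost every $\eta$ (Appendix A.2).

Define the curve $\Theta$ by
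$$\Theta'(s)=-\tfrac12\big(I+s\,G(\Theta(s))\big)^{-1}\nabla R(\Theta(s)),\qquad \Theta(0)=\theta_0. \tag{4}$$
It depends only on the trunk, its initialization, and the data distribution.

**Theorem 1.** *There are an absolute constant $c$ and a constant $C$ depending only on $M$ with the following property. Suppose that Assumptions 1–3 hold, that $\gamma_0\ge1$, and that*
$$\delta+\nu+\frac{|S|}{N}\le\gamma_0^{-c}. \tag{5}$$
*Put $\varepsilon=\gamma_0^{-2/3}$. With probability at least $1-C\varepsilon$ over the sample and the batches:*

1. *The parameters converge, and $F_\infty(X_i)=Y_i$ for every $i$.*
2. *The limit satisfies $|\theta_\infty-\Theta(k/2)|+|\gamma_\infty^2-2/k|\le C\varepsilon$, and*
$$\left|\,\mathcal R(F_\infty)-R\!\left(\Theta\!\left(\frac{\eta N}{2|S|}\right)\right)\right|\le C\varepsilon. \tag{6}$$
3. *Every iterate satisfies $\mathcal R(F_t)\ge R(\Theta(k/2))-C\varepsilon$.*

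Since the training error is zero, (6) also gives the generalization gap. The number of parameters enters only through $M$. For a given accuracy, $\gamma_0$ and $\delta$ can be fixed independently of $N$.

The proof has three parts. First, two energy inequalities show that the oscillations of different examples nearly cancel in the gradient of the trunk. Second, after the oscillation is subtracted, the trunk follows (4) with $s=\gamma^{-2}$. Third, SGD can neither converge above the threshold $k\gamma^2=2$ nor travel far below it. The details are in Appendices B.1–B.5.

Along (4),
$$\frac{d}{ds}R(\Theta(s))=-\tfrac12\,\nabla R^\top(I+sG)^{-1}\nabla R\le0. \tag{7}$$
This turns Theorem 1 into a ranking of test errors.

**Corollary 1.** *Suppose that $\nabla R(\theta_0)\ne0$, and fix finitely many values of $k$. Consider $L$ runs with these values and a common $\gamma_0$, each satisfying the conditions of Theorem 1. If $\gamma_0$ is large enough, then with probability at least $1-CL\varepsilon$:*

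- *a run with a larger ratio $|S|/\eta$ has a strictly larger final test error;*
- *runs with equal ratios have final test errors within $2C\varepsilon$ of each other.*

For distinct ratios, Spearman's coefficient between ratio and test error is therefore exactly 1. The second statement is the linear scaling rule [12], for the test error at convergence.

### 3.2 Special Cases of the Law

In two cases the dependence on the ratio takes a simple form.

**Theorem 2.** *Let $s=\eta N/(2|S|)$.*

*(a) If $g$ is affine in $\theta$, then*
$$R(\Theta(s))=\min_\theta\left\{R(\theta)+\frac{|S|}{\eta N}\,|\theta-\theta_0|^2\right\}. \tag{8}$$

*(b) Let $g$ be any trunk that has bounds as in Assumption 1 on every ball. Suppose that $\Theta(s)\to\theta^*\neq\theta_0$ as $s\to\infty$, where $g(X;\theta^*)=\mathbb E[Y\mid X]$ and $G(\theta^*)$ is invertible. Then, for some $c_0>0$,*
$$R(\Theta(s))-R(\theta^*)=(c_0+o(1))\,\frac{|S|}{\eta N}\qquad(s\to\infty).$$

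The proof is in Appendix B.6. Eq. (8) has the shape of a PAC-Bayes oracle bound, with a risk term and a distance to the initialization. Here it is an equality, and by Theorem 1 it gives the test error.

Three factors enter the law.

**Local geometry.** At the limit, the trace of the Hessian of the training loss is the average of $|\nabla F(X_i)|^2$. By Theorem 1, it equals $(2|S|/\eta)(1+O(\varepsilon))$. Almost all of this sharpness belongs to the branch.

**Gradient fluctuation.** The instability is caused by mini-batching. The largest Gauss–Newton eigenvalue of the full training loss is $O(\gamma_0^2)$, which is far below $1/\eta$ by (5). However, a sampled example has its own small residual multiplied by about $1-k\gamma^2$.

**Hyper-parameters.** Batch size and learning rate fix the point on (4) at which learning stops. To leading order, they do not change the curve.

## 4 Relation to the Empirical Evidence

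We report no new experiments. Those of [15] use $N=50{,}000$, batch sizes from 16 to 320, and learning rates from 0.01 to 0.2. Hence $|S|/N\le0.0064$, and $k$ ranges from about 1.6 to 625. The rank correlations between ratio and test accuracy lie between $-0.94$ and $-0.98$, which agrees qualitatively with Corollary 1.

Those experiments fix the number of epochs. The sum of the step sizes is then also proportional to $\eta/|S|$, so their correlation could be an effect of training time. Theorem 1 shows that, in our model, the effect persists with unlimited training and with the best stopping time.

The comparison has limits. Our network has an explicit memorizing branch, a smooth trunk, and a clipped regression loss. The theorem does not cover the ResNet and VGG classifiers of [15]. Its constants also grow with $k$, and it does not explain the reversal reported there for VGG-19 on CIFAR-100 at batch size 16.

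## 5 Related Work

The role of batch size and of its ratio to the learning rate was studied in [12, 15, 17, 19, 25]. Harel et al. [14] bound the generalization gap of Langevin dynamics in terms of its temperature. Li, Wei and Ma [20] separate large and small initial learning rates on a designed distribution, using injected noise.

Wu, Ma and E [27] proposed that SGD selects minima by their stability. Wu and Su [28] show that mean-square stability at batch size one bounds the Hessian trace by $2/\eta$. They deduce upper bounds on the test error of two-layer ReLU and diagonal networks. They also observe experimentally that clipped SGD reduces the trace until it falls below that threshold, which motivated our choice of loss. Chemnitz and Engel [5] characterize the possible limits by a Lyapunov exponent. These results restrict the limit but do not identify it. Recent work also analyzes sharpness and loss spikes of SGD near instability [11, 22].

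For diagonal linear networks, Pesme et al. [23] and Even et al. [10] describe the limit through an effective initialization that depends on the trajectory. See [1, 24] for large steps in that model.

Several ingredients of our proof have precedents. Oscillation at the edge of stability [7] is known to reduce sharpness [2, 8], and so is label noise [4, 21]. Projecting onto a manifold of minimizers to extract a slow motion goes back to [18] and is used in [21]. The balance quantity $\gamma^2-|w|^2$ is from [9]. The cancellation in (16) is a storage-function argument in the sense of control theory [26]. In the kernel regime, a memorizing component of *fixed* strength is known to act as a ridge penalty [3, 13, 16]. In our setting SGD itself changes that strength, and the trunk is nonlinear.

## 6 Conclusion

For any smooth trunk trained jointly with a memorizing branch, we identified the interpolating network that SGD reaches. Its test error is the population risk at time $\eta N/(2|S|)$ of the curve (4). In this setting, the ratio of batch size to learning rate therefore ranks the test errors themselves. It remains open to prove such a law when the same weights both memorize and predict, or when the loss is cross-entropy.

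# A Background

## A.1 Feature Maps that Satisfy Assumption 2

**Nuisance coordinates.** Suppose that the input contains $d$ independent uniform signs. Let $\Phi$ be these coordinates multiplied by $\sqrt{N/d}$. Then $\Gamma_{ii}=1$ and $\mathbb E\Phi\Phi^\top=(N/d)I$. Hoeffding's inequality gives Assumption 2 when $d\ge2N^2\nu^{-2}\log(2N^2/\nu)$.

**Random features.** Let $X$ have no atoms. Draw $u_1,\dots,u_d$ independently from $\mathcal N(0,\lambda^2I)$, and put
$$\Phi(x)=\sqrt{N/d}\,\big(\cos u_l^\top x,\ \sin u_l^\top x\big)_{l\le d}.$$
Then $\Gamma_{ii}=1$. Averaging over features and inputs gives
$$\mathbb E\,\Gamma_{12}^2\le d^{-1}+\mathbb E\,e^{-\lambda^2|X_1-X_2|^2},$$
which tends to zero as $d,\lambda\to\infty$. For fixed features, the squared Frobenius norm of $\mathbb E\Phi\Phi^\top$ is $N^2\,\mathbb E\Gamma_{12}^2$. By Markov's inequality, the features satisfy Assumption 2 with probability tending to one.

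## A.2 Justification of Assumption 3

Suppose that $g$ is real-analytic in $\theta\in\mathbb R^n$ and that $\mathbb P(Y=g(X;\theta_0))=0$. Fix a sample whose initial residual vector is nonzero.

Fix a finite sequence of batches. For each evaluation of $\psi$, also fix one of its three pieces $-\delta$, $r$, $\delta$. With these choices, the final residual vector is analytic in $\eta\in\mathbb R$ and is nonzero at $\eta=0$. It therefore vanishes for at most countably many $\eta$.

There are countably many such choices, so the exceptional learning rates form a null set for almost every sample. Fubini's theorem gives Assumption 3 for almost every $\eta$.

# B Proofs

Put $p=|S|/N$, $\zeta=\delta+\nu+\sqrt p$, and $R_0=R(\theta_0)$. We use two kinds of constants.

- $C$ and $O(\cdot)$ depend only on $M$.
- $C_*$ and $O_*(\cdot)$ may also contain a fixed power of $\gamma_0$.

Theorem 1 is vacuous when $C\varepsilon\ge1$. We may therefore assume that $\gamma_0$ exceeds any given constant depending on $M$. By choosing $c$ in (5) large, we ensure that each of the finitely many quantities $C_*\sqrt\zeta$ below is at most $\varepsilon^3=\gamma_0^{-2}$.

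## B.1 The Limiting Curve

Let $W(\theta,s)=-\frac12(I+sG(\theta))^{-1}\nabla R(\theta)$, and let $W_N$ be its empirical version. For $\theta$ in the ball of Assumption 1 and $s\in[0,2k]$, both are bounded by $C$ and are $C$-Lipschitz.

**Lemma 1.** *The curve $\Theta$ exists uniquely on $[0,2k]$ and satisfies $|\Theta(s)-\theta_0|\le\sqrt{kR_0}$ there. With probability at least $1-C\varepsilon$,*
$$\sup_{s\le2k}|W_N(\Theta(s),s)-W(\Theta(s),s)|\le C\varepsilon. \tag{9}$$

*Proof.* While the solution is in the ball,
$$|\Theta'|^2\le\Theta'^\top(I+sG)\Theta'=-\tfrac12\tfrac{d}{ds}R(\Theta).$$
Cauchy–Schwarz gives $|\Theta(s)-\theta_0|^2\le sR_0/2$. Hence the solution does not leave the ball.

At a fixed point of the curve, $\nabla R_N-\nabla R$ and $G_N-G$ have mean square at most $M^4/N$, in the Euclidean and Frobenius norms respectively. Apply Chebyshev's inequality on a grid of mesh $\varepsilon$, and use the Lipschitz bounds between grid points. The failure probability is at most $C/(N\varepsilon^3)$. This is at most $C\varepsilon$ because $1/N\le p$. □

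From now on, fix a sample satisfying (3) and (9). All remaining probabilities refer to the batches.

## B.2 One Step of SGD

For vectors indexed by the sample, write $\langle u\rangle=N^{-1}\sum_iu_i$ and $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$. The entries $v_i$ may be vectors or matrices. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the corresponding normalized $L^2$ and $L^1$ norms.

A superscript $+$ denotes the value after one step, and $\Delta$ denotes the increment. The symbol $\mathbb E_t$ is expectation over the current batch.

Let $\vartheta=(\theta,\gamma)$, and let $\mathbf u$ be the unit vector in the $\gamma$ direction. Define
$$e_i=Y_i-g(X_i;\theta),\qquad b_i=w^\top\Phi(X_i),\qquad z=b-e/\gamma,\qquad r=\gamma z,\qquad \omega=k\gamma^2.$$
Thus $r$ is the residual vector of the whole network. We abbreviate $\psi(r)$ to $\psi$. The vector $\psi_S$ equals $\psi$ on $S$ and zero elsewhere, so $\mathbb E_t\psi_S=p\psi$. Put
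$$D=k\langle\psi_S,r\rangle\ge0,\qquad a=\mathbb E_tD=kp\langle\psi,r\rangle,\qquad Z=\|\psi_S\|_1+D.$$
Finally, define
$$j_i=-\nabla_\vartheta(e_i/\gamma)=\big(\nabla_\theta g(X_i;\theta)/\gamma,\ e_i/\gamma^2\big),\qquad J_i=\gamma j_i,\qquad m=\langle\psi,J\rangle.$$
We regard $j$ as the map $v\mapsto(j_i\cdot v)_i$, whose adjoint is $j^*u=\langle u,j\rangle$. Set
$$K=\Gamma+jj^*,\qquad P=j^*K^{-1},\qquad q=\langle z,K^{-1}z\rangle.$$

All one-step estimates below concern steps that start in the region
$$\mathcal U=\Big\{|\theta-\theta_0|\le\sqrt{kR_0}+1,\quad k^{-1/2}\le\gamma\le2\gamma_0,\quad\|z\|\le\varepsilon\Big\}.$$
The initial point lies in $\mathcal U$, since $\|z_0\|\le M/\gamma_0$. In $\mathcal U$ we have $1\le\omega\le C_*$.

**Size of a step.** We have $\|\psi_S\|_1\le p\delta$ and $\|\psi_S\|_1^2\le p\|\psi_S\|^2$. Also, $k\|\psi_S\|^2\le D\le C_*\delta$. Since $|\psi_i|$ is a nondecreasing function of $|r_i|$, Chebyshev's sum inequality gives $\|\psi\|_1\|r\|_1\le\langle\psi,r\rangle$. Therefore
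$$Z\le C_*\delta,\qquad Z^2\le C_*\zeta D,\qquad \|z\|_1\,\mathbb E_tZ\le Ca. \tag{10}$$

**Operator bounds.** Within distance $(2\sqrt M)^{-1}$ of the allowed range of $\vartheta$, the vectors $j_i,J_i$ and their first two derivatives are bounded by $C$. By (3), $\Gamma^{-1}$ has norm at most 2 on $L^1$ and on $L^\infty$. The identity
$$K^{-1}=\Gamma^{-1}-\Gamma^{-1}j\,(I+j^*\Gamma^{-1}j)^{-1}j^*\Gamma^{-1}$$
shows that $K^{-1}$ is bounded by $C$ on both spaces. Consequently:

- $\vartheta\mapsto K^{-1}$ is $C$-Lipschitz in the $L^1\to L^\infty$ norm;
- $P$ and its first two derivatives are bounded by $C$ as maps on $L^1$.

Moreover, $\frac12I\preceq K\preceq CI$, so $q$ is comparable to $\|z\|^2$. In particular, $q_0\le C\varepsilon^3$.

**The recursion.** Eq. (2) gives exactly
$$\Delta b=-k\gamma\Gamma\psi_S,\qquad \Delta\vartheta=-k\gamma\,j^*\psi_S-\frac D\gamma\,\mathbf u. \tag{11}$$
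Hence $|\Delta\vartheta|\le CZ$. Taylor's formula for $e/\gamma$ yields
$$\Delta z=-k\gamma K\psi_S-\frac D\gamma\,j\mathbf u+O(Z^2), \tag{12}$$
with the remainder measured in $L^\infty$. In particular, $\|\Delta z\|_1+\|\Delta r\|_1\le C_*Z$ and $\|\Delta z\|\le C_*\delta$.

By (10), the last two terms of (12) are $O(D)$ in $L^\infty$. Expand $q^+$ first with $K$ fixed. The change of $K$ then adds at most $CZ\|z^+\|_1^2$ in absolute value. We obtain
$$\Delta q=-2D+k\omega\langle\psi_S,K\psi_S\rangle+O\big(D\|z\|_1+Z\|z\|_1^2\big)+O_*(ZD). \tag{13}$$
Here $\langle\psi_S,K\psi_S\rangle=(1+O(\nu+p))\|\psi_S\|^2$. Taking expectations and using (10),
$$\mathbb E_t\Delta q=-2a+k\omega p\|\psi\|^2+O(\|z\|_1a)+O_*(\zeta a). \tag{14}$$

## B.3 Two Energy Inequalities

If the examples did not interact, a visit would apply the scalar map $T(x)=x-\omega\psi(x)$ to the visited residual. Define the even functions
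$$V(x)=\tfrac12\int_0^x\big[\psi(y)+\psi(Ty)\big]\,dy,\qquad \beta(x)=\ell(Tx)-\ell(x)+2x\psi(x)-\omega\psi(x)^2.$$

**Lemma 2.** *For $\omega\ge1$ and all $x$, we have $V(Tx)\le V(x)$, $\beta(x)\ge0$, and*
$$|x|\le\omega|\psi(x)|+\frac{\beta(x)}{2\delta}. \tag{15}$$

*Proof.* By scaling and symmetry, take $\delta=1$ and $x\ge0$.

If $\omega\le2$, then $|Tx|\le x$. Hence $V$ is nondecreasing on $[0,\infty)$, and $V(Tx)\le V(x)$.

Let $\omega>2$, and put $\bar V=V-V(1)$. Directly from the definition:

- $-(1-x)\le2V'(x)\le0$ on $[0,1]$;
- $V'=0$ on $[1,\omega-1]$;
- $2V'(\omega-1+y)=\min\{y,2\}$ for $y\ge0$.

If $x\le1$, then $|Tx|\in[x,\omega-1]$, and $V$ is nonincreasing on that interval. If $1\le x\le\omega-1$, then $|Tx|$ lies in the same interval, on which $V$ is constant. If $x=\omega-1+y$ with $0\le y\le2$, then $Tx=y-1$ and
$$\bar V(Tx)\le\tfrac14(1-|y-1|)^2\le\tfrac14y^2=\bar V(x).$$
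If $y>2$, then $1<Tx<x$, and $V$ is nondecreasing on $[1,\infty)$. This proves the first claim.

Next, $\beta(x)=\ell(Tx)-\ell(-x)-\ell'(-x)(Tx+x)$, which is nonnegative by convexity. For $x\le\omega$, (15) follows from $x\le\omega\psi(x)$. For $x>\omega$, the 1-Lipschitz property of $\ell$ gives $\beta(x)\ge2(x-\omega)$. □

The next lemma is the main estimate. The trunk couples all residuals, and this coupling need not be weak. The lemma shows that it nevertheless cannot sustain a collective oscillation.

Let $h=\sqrt p$, and let $\chi(x)$ be the average of $\psi$ over $[x-h\delta,x+h\delta]$. Then $0\le\chi'\le1$ and $|\chi-\psi|\le h|\psi|$. Also, $\chi'$ is $1/(h\delta)$-Lipschitz. Define
$$\tilde m=\langle\chi(r),J\rangle,\qquad \Lambda=\langle V(r)\rangle+\tfrac k4|\tilde m|^2,$$
where $V$ uses the current value of $\omega$.

**Lemma 3.** *For a step starting in $\mathcal U$,*
$$\mathbb E_t\Delta\Lambda\le-kp|m|^2+C_*\zeta a, \tag{16}$$
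$$\mathbb E_t\Delta\big(q-k\langle\ell(r)\rangle\big)\le-\tfrac k2\,p\langle\beta(r)\rangle+k^2p|m|^2+C_*\zeta a. \tag{17}$$

*Proof.* Since $r^+=\gamma z^++(\Delta\gamma)z^+$, eq. (12) gives
$$r^+=r^\flat+\xi+\rho^{(1)}+\rho^{(2)},$$
where
$$r^\flat=r-\omega\psi_S,\qquad \xi_i=-kJ_i\cdot\langle\psi_S,J\rangle,\qquad \rho^{(1)}=-\omega(\Gamma-I)\psi_S.$$
We have $\|\xi\|_\infty\le C\|\psi_S\|_1$. By (10), the remainder $\rho^{(2)}$ satisfies
$$\mathbb E_t\|\rho^{(2)}\|_1\le C_*a,\qquad\text{and likewise}\qquad \mathbb E_t\big[Z\|r^+\|_1\big]\le C_*a. \tag{18}$$

*Step 1: averages of scalar functions.* Let $f$ be $\ell$ or $V$. Then $|f'|\le\delta$, and $f'$ is $C_*$-Lipschitz. Also, $|f'(x)|+|f'(Tx)|\le C_*|\psi(x)|$. We claim that
$$\mathbb E_t\Delta\langle f(r)\rangle=p\langle f(Tr)-f(r)\rangle-kp\,\langle f'(r),J\rangle\cdot m+O_*(\zeta a). \tag{19}$$

Changing $\omega$ changes $V(x)$ by at most $\delta|x||\Delta\omega|$. By (18), freezing $\omega$ and deleting $\rho^{(2)}$ therefore cost $O_*(\delta a)$. Now expand $f$ at $r^\flat$. There are three errors.

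- The quadratic remainder is $O_*(\|\xi\|^2+\|\rho^{(1)}\|^2)=O_*(\zeta D)$.
- The linear term in $\rho^{(1)}$ has expected absolute value $O_*(\nu p\|\psi\|^2)=O_*(\zeta a)$. Indeed, by (3), the matrix of absolute values of $\Gamma-I$ has operator norm at most $\nu$.
- In the linear term in $\xi$, replacing $f'(r^\flat)$ by $f'(r)$ affects only indices in $S$. It costs $O_*(\|\psi_S\|_1^2)=O_*(\zeta D)$.

Since $\mathbb E_t\xi_i=-kpJ_i\cdot m$, eq. (19) follows.

*Step 2: the smoothed gradient.* Apply the same expansion to $\tilde m$.

- By (18), the change of $J$ and the term $\rho^{(2)}$ contribute $O_*(a)$ in expectation.
- The term $\rho^{(1)}$ contributes $O_*(\nu\|\psi_S\|_1)$.
- The quadratic remainder in $\xi$ is at most $C\|\psi_S\|_1^2/(h\delta)\le Ch\|\psi_S\|_1$.
- Replacing $\chi'(r^\flat)$ by $\chi'(r)$ costs at most $Cp\|\psi_S\|_1$.

Moreover, $\chi(Tx)-\chi(x)=2V'(x)-2\psi(x)+O_*(h|\psi(x)|)$. Hence
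$$\mathbb E_t\Delta\tilde m=2p\langle V'(r),J\rangle-2pm-kpHm+O_*\big(a+\zeta p\|\psi\|_1\big),$$
where $H=\langle\chi'(r),JJ^\top\rangle$ is positive semidefinite.

Take the inner product with $2\tilde m$. We have $|\tilde m-m|\le Ch\|\psi\|_1$ and $|\tilde m|\le C\|\psi\|_1\le C\delta$. We also have $p\|\psi\|_1^2\le Ca$ and $|\Delta\tilde m|^2\le C_*Z^2$. Dropping the nonpositive term containing $H$, we get
$$\mathbb E_t\Delta|\tilde m|^2\le4p\langle V'(r),J\rangle\cdot m-4p|m|^2+C_*\zeta a.$$
Multiply this by $k/4$ and add (19) with $f=V$. The terms containing $V'$ cancel, and Lemma 2 gives (16).

*Step 3: distance to interpolation.* Subtract $k$ times (19), with $f=\ell$, from (14). The left side of (17) equals
$$-kp\langle\beta(r)\rangle+k^2p|m|^2+O(\|z\|_1a)+O_*(\zeta a).$$
By (15) and the bound $a\le kp\delta\gamma\|z\|_1$,
$$\|z\|_1a\le C_*\delta a+C\varepsilon\,p\langle\beta(r)\rangle. \tag{20}$$
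Since $\varepsilon$ is small, (17) follows. □

**Lemma 4.** *Let $\tau$ be a stopping time that is no later than the first exit from $\mathcal U$. Then*
$$\mathbb E\sum_{t<\tau}a_t\le C_*,\qquad \mathbb E\sum_{t<\tau}p|m_t|^2\le C_*\zeta,$$
$$\mathbb E\big[q_\tau\mathbf 1_{\tau<\infty}\big]+\mathbb E\sum_{t<\tau}p\langle\beta(r_t)\rangle\le C\varepsilon^3.$$

*Proof.* Eq. (2) gives $w\cdot\Delta w=\gamma\Delta\gamma$. Therefore
$$\Delta(\gamma^2-|w|^2)=(\Delta\gamma)^2-k\omega\langle\psi_S,\Gamma\psi_S\rangle=-k\omega\|\psi_S\|^2+O_*(\zeta D).$$
Together with (14), this gives $\mathbb E_t\Delta(q+\gamma^2-|w|^2)\le-a$.

The vector $w$ stays in the span of the $\Phi(X_i)$. Hence $|w|^2=\langle b,\Gamma^{-1}b\rangle\le C$ up to and including time $\tau$. Summing the last drift inequality proves the first bound.

Up to time $\tau$, both $|\Lambda|$ and $\langle\ell(r)\rangle$ are at most $C_*\delta$. Summing (16) now proves the second bound. Summing (17) and using $q_0\le C\varepsilon^3$ proves the third.

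In each case, we first truncate $\tau$ at a deterministic time. We then pass to the limit by monotone convergence and Fatou's lemma. □

## B.4 The Slow Motion

The vector $\vartheta-Pz$ is the $\vartheta$-part of the linearized projection onto the set of interpolating parameters. Define
$$v=-\gamma^{-1}(I+j^*j)^{-1}\mathbf u,\qquad \Xi_t=(\vartheta_t-P_tz_t)-(\vartheta_0-P_0z_0)-\sum_{l<t}v_lD_l.$$

**Lemma 5.** *For $\tau$ as in Lemma 4, $\mathbb E\sup_{t\le\tau}|\Xi_t|\le C\varepsilon^3$.*

*Proof.* We have $\Delta(\vartheta-Pz)=\Delta\vartheta-P\Delta z-(\Delta P)z^+$. By (11) and (12), the terms $k\gamma j^*\psi_S$ cancel. Also,
$$I-j^*K^{-1}j=(I+j^*\Gamma^{-1}j)^{-1}=(I+j^*j)^{-1}+O(\nu).$$
Let $\partial P$ denote the derivative of $P$ in $\vartheta$. Expanding $\Delta P$ and using (10), we obtain
$$\Delta\Xi=-\partial P[\Delta\vartheta]\,z+O_*(\zeta D). \tag{21}$$
By Lemma 4, the remainders have expected total $O_*(\zeta)$.

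Split the first term of (21) into its conditional mean and a martingale difference. The latter has conditional variance at most $C\,\mathbb E_tZ^2\le C_*\zeta a$. By Doob's inequality, its partial sums contribute $O_*(\sqrt\zeta)$.

By (11), the conditional mean has norm at most $C(p|m|+a)\|z\|_1$. Using (15), (20), and $|m|\le C\delta$, we bound this by
$$C_*\sqrt{p|m|^2\,a}+C_*\delta a+Cp\langle\beta(r)\rangle.$$
By Cauchy–Schwarz and Lemma 4, the expected sum is at most $C_*\sqrt\zeta+C\varepsilon^3$. □

## B.5 Proof of Theorem 1

Let $\sigma$ be the first time that the state leaves $\mathcal U$ or that $|\Xi_t|>\varepsilon$. One step changes $\|z\|$ and $\Xi$ by at most $C_*\delta\le\varepsilon$. Hence, for all $t\le\sigma$,
$$\vartheta_t=\vartheta_0+\sum_{l<t}v_lD_l+O(\varepsilon). \tag{22}$$

*Step 1: the trunk follows the curve.* Write $v=(v^\theta,v^\gamma)$. The matrix $I+j^*j$ is positive definite, so $v^\gamma<0$. The $\theta$-component of $(I+j^*j)v$ is zero, and $\langle e,\nabla_\theta g\rangle=-\nabla R_N$. Thus
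$$(I+\gamma^{-2}G_N)\,v^\theta=\gamma^{-3}v^\gamma\,\nabla R_N,$$
or equivalently $v^\theta=-2\gamma^{-3}v^\gamma\,W_N(\theta,\gamma^{-2})$.

Put $\tilde\gamma_t=\gamma_0+\sum_{l<t}v_l^\gamma D_l$ and $s_t=\tilde\gamma_t^{-2}$. Then $\tilde\gamma_t$ is nonincreasing, and $|\tilde\gamma_t-\gamma_t|\le C\varepsilon$ by (22). Hence $s_t$ is nondecreasing, starts at $\varepsilon^3$, and stays in $[0,2k]$. Its increments satisfy
$$\Delta s_t=-2\gamma_t^{-3}v_t^\gamma D_t\,(1+O(\varepsilon))\le C\varepsilon.$$
The $\theta$-component of (22) becomes
$$\theta_t=\theta_0+\sum_{l<t}W_N(\theta_l,s_l)\,\Delta s_l+O(\varepsilon).$$
By (4) and (9), the sequence $\Theta(s_t)$ satisfies the same relation. The increments $\Delta s_l$ are nonnegative and have sum at most $2k$. The discrete Grönwall inequality therefore gives
$$|\theta_t-\Theta(\gamma_t^{-2})|\le C\varepsilon\qquad(t\le\sigma). \tag{23}$$

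*Step 2: the gain does not fall far below the threshold.* Let $\gamma_{\rm e}=\sqrt{2/k}$. Let $t_1$ be the first time at which $\tilde\gamma_t\le\gamma_{\rm e}-C_1\varepsilon$, where $C_1$ is a large constant depending on $M$.

Since $kp\|\psi\|^2\le a$, eq. (14) gives
$$\mathbb E_t\Delta q\le-(2-\omega-C\varepsilon)\,a.$$
For $t_1\le t<\sigma$ we have $\gamma_t\le\gamma_{\rm e}-(C_1-C)\varepsilon$. If $C_1$ is large enough, the right side above is then at most $-\varepsilon a$. Lemma 4, applied at $t_1\wedge\sigma$, yields
$$\mathbb E\sum_{t_1\le t<\sigma}D_t\le C\varepsilon^2.$$
With probability at least $1-C\varepsilon$, this sum is at most $\varepsilon$. Since $|v|\le C$, on that event
$$\gamma_t\ge\gamma_{\rm e}-C\varepsilon\qquad(t\le\sigma). \tag{24}$$

*Step 3: the stopping time is infinite.* We check each possible cause of stopping.

- The constraint on $\theta$ cannot fail, by (23) and Lemma 1.
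- The upper constraint on $\gamma$ cannot fail, because $\gamma_t\le\gamma_0+C\varepsilon$.
- The lower constraint on $\gamma$ cannot fail when (24) holds.
- By Lemma 4 and Markov's inequality, the constraint on $z$ fails at time $\sigma$ with probability at most $C\varepsilon$.
- By Lemma 5, the constraint on $\Xi$ fails at time $\sigma$ with probability at most $C\varepsilon^2$.

Thus, with probability at least $1-C\varepsilon$, we have $\sigma=\infty$, and (23) and (24) hold at all times. We work on this event from now on.

*Step 4: convergence.* By Lemma 4, $\sum_ta_t<\infty$ almost surely. Hence $r_t\to0$. Eventually $\psi=r$, so $\sum_t\|r_t\|^2<\infty$.

By (21), the increments of $\vartheta-Pz$ are $O_*(\|r_t\|^2)$ and are therefore summable. Since $z_t\to0$, the sequence $\vartheta_t$ converges. Then $b=z+e/\gamma$ converges. So does $w$, which is a fixed linear function of $b$. This proves statement 1.

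*Step 5: the limit is not above the threshold.* Suppose that $\omega_\infty(1-\nu)>2$. For large $t$ we have $\psi=r$, and we always have $K\succeq(1-\nu)I$. Eq. (13) then gives, for large $t$,
$$\Delta q\ge c_1\|r_S\|^2-C_*\|r\|^3.$$
Here $r_S$ is $r$ restricted to the batch, and $c_1>0$ may depend on the trajectory.

Let $I_t$ indicate that the batch contains the first index maximizing $|r_{t,i}|$. Given the past, $I_t=1$ has probability exactly $p$. The $I_t$ are therefore i.i.d., and their averages tend to $p$ almost surely. When $I_t=1$, we have $\|r_S\|^2\ge\|r\|^2/N$.

By Assumption 3, $q_t>0$ for all $t$. Hence $\Delta\log q_t\ge c_2I_t-o(1)$ for some $c_2>0$. This forces $q_t\to\infty$ and contradicts Step 4. Therefore $\omega_\infty\le2/(1-\nu)$ almost surely on our event. With (23) and (24), this proves the estimates for $\gamma_\infty$ and $\theta_\infty$.

*Step 6: test error.* By Assumption 2, the branch has $L^2$ norm at most $\gamma_t|w_t|\sqrt\nu\le C_*\sqrt\nu\le\varepsilon$ under the test distribution. Together with (23), this gives
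$$\mathcal R(F_t)=R\big(\Theta(\gamma_t^{-2})\big)+O(\varepsilon)\qquad(0\le t\le\infty).$$
Taking $t=\infty$ proves (6). By (24), $\gamma_t^{-2}\le k/2+C\varepsilon$ at all times. Statement 3 now follows from (7). □

## B.6 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Suppose that $\nabla R(\Theta(s))=0$ for some $s$. Uniqueness in (4) then forces $\Theta$ to be constant, which contradicts $\nabla R(\theta_0)\ne0$. By (7), $R(\Theta(s))$ is therefore strictly decreasing.

Take $\gamma_0$ so large that $2C\varepsilon$ is smaller than every gap between the finitely many values $R(\Theta(k/2))$. Apply (6) to each run and take a union bound. □

*Proof of Theorem 2.* (a) Here $G$ is constant, and $\nabla R(\theta)=G(\theta-\theta^*)$ for any minimizer $\theta^*$. Let $\lambda_l$ be the eigenvalues of $G$. Let $y_l(s)$ be the coordinates of $\Theta(s)-\theta^*$ in an orthonormal eigenbasis. Eq. (4) reads
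$$y_l'=-\frac{\lambda_ly_l}{2(1+s\lambda_l)},$$
so $y_l(s)=y_l(0)(1+s\lambda_l)^{-1/2}$. Hence
$$R(\Theta(s))-R(\theta^*)=\frac12\sum_l\frac{\lambda_l\,y_l(0)^2}{1+s\lambda_l}.$$
Minimizing $R(\theta)-R(\theta^*)+|\theta-\theta_0|^2/(2s)$ coordinate by coordinate gives the same value. Finally, $1/(2s)=|S|/(\eta N)$.

(b) Put $y=\Theta-\theta^*$. By uniqueness in (4), $y$ never vanishes. Since $g(X;\theta^*)=\mathbb E[Y\mid X]$, we have $\nabla R(\Theta)=G(\theta^*)y+O(|y|^2)$. For large $s$, eq. (4) therefore gives
$$y'=-\frac{y}{2s}+O\!\left(\frac{|y|\,(|y|+1/s)}{s}\right),$$
where the constants may now depend on the trunk and the distribution.

It follows that $|y|'\le-|y|/(4s)$ for large $s$, so $|y|=O(s^{-1/4})$. Substituting this back gives
$$\big|(\sqrt s\,y)'\big|=O(s^{-5/4})\,\big|\sqrt s\,y\big|.$$
The factor $s^{-5/4}$ is integrable at infinity, so $\sqrt s\,y$ converges to a nonzero vector $y_\infty$. Hence
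$$R(\Theta(s))-R(\theta^*)=\frac{y_\infty^\top G(\theta^*)\,y_\infty+o(1)}{2s}.$$
This proves (b) with $c_0=y_\infty^\top G(\theta^*)y_\infty$. □
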